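# On the Sample Complexity of Language Generation in the Limit for Varieties of Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that must generate new strings from one of $n$ candidate regular languages may need a number of examples that is doubly exponential in $n$. Recent work shows that a single exponential suffices for partially-ordered languages. We ask what a class of regular languages must contain for the second exponential to appear, and we answer this for all varieties, i.e., classes closed under Boolean operations, quotients and inverse morphisms. Two languages determine the answer. If the variety omits $\{a\}$, two examples suffice. If it contains $(ab)^*$, two-state automata already force $2^{2^{n-1}}$ examples. In every other case, for automata of bounded size, the sample complexity is exponential with an exponent that is at most quasi-polynomial in $n$, and polynomial if the groups involved are solvable. The upper bound rests on a simultaneous pumping theorem and a new zero-sum theorem: for every finite group $G$, the ordered Davenport constant of $G^n$ is at most quasi-polynomial in $n$.

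## 1 Introduction

In language generation in the limit (Kleinberg & Mullainathan, 2024), a learner sees strings from an unknown language in a known collection and must eventually output unseen strings of that language. For a finite collection, one number of examples works for all targets and all enumerations (see also Li et al., 2025). Arenas et al. (2026) showed that $\sigma^{s^n}$ examples suffice for $n$ automata with $s$ states over $\sigma$ symbols, and that a double exponential can be necessary. Butoi & Cotterell (2026) lowered the bound to $\sigma^{n(s-1)+1}$ for partially-ordered (PO) automata, whose only cycles are self-loops.

These results treat one class at a time, and they suggest a different question: *which languages are responsible for the second exponential?* Cycles as such are not, since a non-empty intersection of languages of permutation automata is always infinite. However, once cycles are present, a product automaton can have exponentially long simple paths, and the argument for PO languages no longer applies.

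We show that, among varieties, $(ab)^*$ is the only obstruction (Table 1). The lower bounds are short adaptations of classical constructions. The main work is the upper bound, which covers every variety without $(ab)^*$. Such varieties may mix modular counting, local patterns and arbitrary finite groups. A simple example of a language they can contain is the set of strings with an even number of occurrences of $aba$, which is neither PO nor locally threshold testable.

Our contributions are the following: (i) we classify all varieties by their sample complexity, also under noise and prompts (§4); (ii) we prove a pumping theorem that lengthens a string in many places at once, so that the effects cancel in all $n$ automata (§5); (iii) we bound the ordered Davenport constant of direct powers of every finite group (§6); and (iv) we show that the quasi-polynomial exponent can be made polynomial if and only if the same is true of this constant for simple groups (§6).

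**Table 1:** Worst-case sample complexity for $n$ languages from a variety $\mathcal V$, with a fixed number $s\ge2$ of states, over $\sigma$ symbols. The lower bounds use $\sigma\le n+1$. Hidden constants depend on $s$. The last upper bound is due to Arenas et al. (2026).

| Variety | Lower bound | Upper bound |
|---|---|---|
| $\{a\}\notin\mathcal V$ | – | $2$ |
| $\{a\}\in\mathcal V$, $(ab)^*\notin\mathcal V$, solvable | $n!$ | $\sigma^{n^{O(1)}}$ |
| $\{a\}\in\mathcal V$, $(ab)^*\notin\mathcal V$ | $n!$ | $\sigma^{\ell}$, $\ell=2^{(\log n)^{O(1)}}$ |
| $(ab)^*\in\mathcal V$ | $2^{2^{n-1}}$ | $\sigma^{s^n}$ |

## 2 Preliminaries

Deterministic finite automata (DFAs) may have missing transitions. We write $[n]=\{1,\dots,n\}$. A function is **quasi-polynomial** if it is at most $2^{(\log n)^{O(1)}}$ for large $n$.

### 2.1 Varieties and monoids

A **variety** is a class of regular languages, over all finite alphabets, that is closed under Boolean operations, left and right quotients, and inverse images under morphisms of free monoids. Morphisms may erase symbols.

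A finite monoid $M$ **recognizes** $L\subseteq\Sigma^*$ if $L=\varphi^{-1}(F)$ for a morphism $\varphi:\Sigma^*\to M$ and some $F\subseteq M$. A **divisor** of $M$ is a quotient of a submonoid. The **syntactic monoid** of $L$ recognizes $L$ and divides every monoid that does. If $L$ has an $s$-state DFA, its syntactic monoid has at most $(s+1)^s$ elements. A **subgroup** of $M$ is a subsemigroup that is a group. A variety is **solvable** if all subgroups of its syntactic monoids are solvable.

We use two facts of Eilenberg (1976). First, if $M$ is the syntactic monoid of a language in $\mathcal V$, then $\mathcal V$ contains every language recognized by a divisor of a finite power of $M$. Second, a class of finite monoids closed under finite products and divisors recognizes a variety of languages.

**Proposition 1** (Almeida, 1994; see Fleischer & Kufleitner, 2018, Proposition 2). *For a finite monoid $M$, the following are equivalent:*

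1. *for every idempotent $e$, the set $\{x: e\in MxM\}$ is a submonoid;*
2. *whenever $e$ is idempotent and $e\in MxM$, some positive power of $exe$ equals $e$;*
3. *the syntactic monoid of $(ab)^*$ does not divide $M\times M$.*

These monoids form the class $\mathbf{DS}$, which is closed under finite products and divisors. Thus a variety omits $(ab)^*$ exactly when all its syntactic monoids lie in $\mathbf{DS}$.

### 2.2 The ordered Davenport constant

A **subproduct** of a sequence $g_1,\dots,g_\ell$ in a finite group $G$ is a product $g_{j_1}\cdots g_{j_r}$ with $r\geq1$ and $j_1<\dots<j_r$. The **ordered Davenport constant** $D(G)$ is the least $\ell$ such that every sequence of length $\ell$ has a subproduct equal to $1$. It does not increase when passing to a subgroup. For a normal subgroup $H$,

$$D(G)\le D(H)\,D(G/H), \tag{1}$$

because each block of $D(G/H)$ consecutive terms has a subproduct in $H$. For $p$ prime, $D(\mathbb Z_p^n)=n(p-1)+1$ (Olson, 1969).

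## 3 Uniform language generation in the limit

A **collection** $\mathcal C$ is a finite set of infinite languages over a common alphabet. It is **$m$-generatable** if some learner, for every target in $\mathcal C$ and every enumeration of it, outputs an unseen string of the target whenever it has seen at least $m$ distinct strings. The least such $m$ is the **sample complexity** of $\mathcal C$.

**Proposition 2** (Arenas et al., 2026, Proposition 2.3). *A collection fails to be $m$-generatable exactly when some non-empty subcollection has a finite intersection with at least $m$ strings.*

In particular, if all strings in finite intersections are shorter than $\ell$ and the alphabet has at most $\sigma$ symbols, where $\sigma\ge2$, then the collection is $\sigma^\ell$-generatable.

For $n,\sigma\ge2$, let $m_{\mathcal V}(n,s,\sigma)$ be the largest sample complexity of a collection of at most $n$ languages from $\mathcal V$, over at most $\sigma$ symbols, each accepted by a DFA with at most $s$ states. We fix $s$ and let $n$ grow. The alphabet must be allowed to grow too, since otherwise there are only finitely many languages.

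## 4 Sample complexity of generation for varieties

**Theorem 1.** *Every variety $\mathcal V$ falls under exactly one of the following cases.*

- *(a) If $\{a\}\notin\mathcal V$, then $m_{\mathcal V}(n,s,\sigma)\le2$.*
- *(b) If $\{a\}\in\mathcal V$ and $(ab)^*\notin\mathcal V$, then $m_{\mathcal V}(n,2,n)>n!$, and for every $s$ there is a quasi-polynomial $\ell$ such that $m_{\mathcal V}(n,s,\sigma)\le\sigma^{\ell(n)}$. If $\mathcal V$ is solvable, $\ell$ can be taken to be a polynomial.*
- *(c) If $(ab)^*\in\mathcal V$, then $m_{\mathcal V}(n,2,n+1)>2^{2^{n-1}}$.*

Here $\{a\}$ is a language over one symbol and $(ab)^*$ a language over two.

*Proof sketch.* In case (a), every non-empty string is indistinguishable from infinitely many of its powers. In case (c), each new language forces a new symbol to alternate with all previous ones, which doubles the length of the common strings. The upper bound in (b) combines Theorems 2 and 3 below. The full proof is in App. B. ∎

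**Noise and prompts.** Butoi & Cotterell (2026, Theorem 3) show that allowing $k$ noisy examples adds at most $kn$ to the sample complexity. They also show (Proposition 3) that, when the left quotients by all allowed prompts are infinite, the prompted sample complexity is the supremum of the sample complexities of the quotient collections. Quotients stay in $\mathcal V$ and need no additional states. Hence our upper bounds hold under noise, with the extra term $kn$, and hold unchanged under prompts. The lower bounds carry over as well, using noiseless enumerations and the empty prompt.

## 5 A recipe for bounding the longest string

Ordinary pumping looks for one factor that is a loop in all $n$ automata. We instead double symbols at several positions. Each doubling may disturb many automata, but we arrange for the disturbances to be group elements whose product is $1$.

For a finite monoid $M$, let $G_M$ be the direct product of its subgroups, and put

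$$\ell_M(n)=\Big((n|M|+1)\,\big(D(G_M^n)+2\big)\Big)^{|M|}.$$

**Theorem 2.** *Let $M\in\mathbf{DS}$, let $\varphi_1,\dots,\varphi_n:\Sigma^*\to M$ be morphisms, and let $|w|\ge\ell_M(n)$. Then doubling the symbols at some non-empty set of positions of $w$ gives a string $w'$ with $\varphi_i(w')=\varphi_i(w)$ for all $i$.*

*Proof sketch.* We construct modifications of longer and longer factors. After $h$ rounds, a morphism can detect a modification only if it maps the symbols of the factor to more than $h$ different elements. In the next round we select modifications that are well separated for all morphisms at this threshold. Their effects then lie in subgroups of $M$, and a subproduct equal to $1$ cancels them. After $|M|$ rounds, no morphism detects the modification. The full proof is in App. C. ∎

The bound does not depend on the alphabet, and it extends beyond varieties.

**Corollary 1.** *Let $M\in\mathbf{DS}$. Consider $n$ infinite languages over $\sigma\ge2$ symbols, each a finite union of products $K_0a_1K_1\cdots a_rK_r$, where $r\le d$, the $a_j$ are symbols and $M$ recognizes each $K_j$. This collection is $\sigma^{(nd+1)\ell_M(n)}$-generatable.*

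PO languages have this form with $d=s-1$ and $K_j=A_j^*$ for sets of symbols $A_j$. In that case any single symbol of a string in $K_j$ can be doubled, so $\ell_M(n)$ can be replaced by $1$. This recovers the bound of Butoi & Cotterell (2026).

## 6 Davenport constants of direct powers

The pigeonhole bound $D(G^n)\le|G|^n$ would bring back the double exponential. For solvable groups, Eq. (1) gives a polynomial bound. For non-abelian simple groups such as $A_5$, a new argument is needed, since a subproduct may not repeat, invert or reorder terms.

**Theorem 3.** *For every finite group $G$, the function $D(G^n)$ is quasi-polynomial in $n$. If $G$ is solvable, it is bounded by a polynomial.*

*Proof sketch.* The main case is a non-abelian simple group $T$. We first replace blocks of the sequence by sets of subproducts that generate either $1$ or $T$ in each coordinate. The non-trivial coordinates of such a set fall into classes that are copies of one another. We then merge polynomially many sets into one, cancelling the large classes, so that the bound on the class size shrinks by a factor $4/5$. After $O(\log n)$ rounds, no class is left. The full proof is in App. D. ∎

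The appearance of this constant is not an artifact of our method.

**Theorem 4.** *The following are equivalent:*

1. *for every variety $\mathcal V$ without $(ab)^*$ and every $s$, there is a $c$ such that $m_{\mathcal V}(n,s,\sigma)\le\sigma^{n^c}$ for all $n,\sigma\ge2$;*
2. *for every finite simple group $T$, the function $D(T^n)$ is bounded by a polynomial.*

*Proof sketch.* One direction follows from Theorem 2. For the other, a sequence with no subproduct equal to $1$ serves as a checksum that detects every non-empty set of faulty positions. Few automata then suffice to pin down a long string. The full proof is in App. E. ∎

## 7 Discussion and conclusion

For automata of bounded size and alphabets of size polynomial in $n$, a variety has doubly exponential sample complexity if and only if it contains $(ab)^*$. This also explains the role of PO languages. The star-free languages recognized in $\mathbf{DS}$ are unions of products $A_0^*a_1A_1^*\cdots a_rA_r^*$ (Schützenberger, 1976). A variety of star-free languages therefore either consists of PO languages or has doubly exponential sample complexity.

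We do not know whether the equivalent statements of Theorem 4 hold, and we have not tried to optimize the dependence on $s$. Our classification also uses closure under erasing inverse morphisms. Locally threshold testable languages lack this property, so Theorem 1 does not apply to them, although they include $(ab)^*$. Finally, our lower bounds concern learners without feedback.

## A Related work

**Resources for generation.** The closest works are Arenas et al. (2026) and Butoi & Cotterell (2026), whose reduction to the longest string in a finite intersection we follow. Other recent work considers the learner's memory (Flammarion et al., 2026) or gives it queries and a teacher (Mansouri et al., 2026).

**Intersections and pumping.** Fleischer & Kufleitner (2018) show that non-emptiness of an intersection of languages given by monoids is PSPACE-complete outside $\mathbf{DS}$, and lies in NP for the smaller class $\mathbf{DO}$. They compress one string of the intersection, whereas we bound all strings of a finite intersection, throughout $\mathbf{DS}$. Jecker (2021) bounds the length that forces consecutive idempotent factors in a finite monoid. The strings in Theorem 1(c) are Zimin words, which Sapir (1987) showed to be determined by their images in the syntactic monoid of $(ab)^*$. Arenas et al. (2026) use a similar nested construction.

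**Zero-sum theory.** Olson & White (1977) introduced the ordered constant and bounded it by $\lceil(|G|+1)/2\rceil$ for non-cyclic groups. Exact values are known for some families of non-abelian groups (see Godara et al., 2024). We know of no earlier subexponential bound for powers of a non-solvable group. Lemma 2 below combines two known ideas: recursive commutators (Barrington, 1989; Babai & Seress, 1992), and the deduction of expansion from short words (Babai & Szegedy, 1992).

## B Sample complexity for varieties

*Proof of Theorem 1.* The language $a(ba)^*$ is the right quotient of $(ab)^*$ by $b$, and its inverse image in $a^*$ is $\{a\}$. So the three cases are exclusive and exhaustive.

*(a)* Let $M$ be the syntactic monoid of a language in $\mathcal V$, and let $x\in M$. The language $\{a^j:x^j=x\}$ belongs to $\mathcal V$ and contains $a$, so it contains another string. If that string is empty, then $x=1$. In either case, $x^{1+p}=x$ for some $p\ge1$.

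Now let $w\neq\varepsilon$ lie in finitely many languages of $\mathcal V$. Taking a common multiple $p$ of the periods of its images, we see that $w^{1+jp}$ lies in all of them for every $j$. A finite intersection is therefore contained in $\{\varepsilon\}$, and Proposition 2 applies.

*(b)* For $j\in[n]$, the strings over $[n]$ with exactly one $j$ form an infinite inverse image of $\{a\}$ with a two-state DFA. These $n$ languages intersect in the $n!$ permutations.

For the upper bound, fix $s$. Up to isomorphism, the languages of $\mathcal V$ with $s$-state DFAs have finitely many syntactic monoids. Their product $M$ lies in $\mathbf{DS}$ and recognizes all these languages. By Theorem 2, a longest string of a finite intersection of at most $n$ of them is shorter than $\ell_M(n)$. By Theorem 3, $\ell_M$ is quasi-polynomial. If $\mathcal V$ is solvable, so is $G_M$, and $\ell_M$ is bounded by a polynomial.

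*(c)* Let $\Sigma=\{0,1,\dots,n\}$. Give the symbols $0$ and $1$ level $1$, and give each $j\ge2$ level $j$. Let $h_j$ map symbols of level $j$ to $a$, higher levels to $b$, and lower levels to $\varepsilon$. Each $L_j=h_j^{-1}(a(ba)^*)$, for $j\in[n]$, is infinite, lies in $\mathcal V$, and has a two-state DFA.

Membership in $L_n$ means that there is exactly one symbol of level $n$. For $j<n$, membership in $L_j$ means that exactly one symbol of level $j$ lies in each gap between symbols of higher level, including the two outer gaps. By downward induction, the intersection fixes the sequence of levels, with $2^{n-j}$ positions of level $j$. Each position of level $1$ can be filled in two ways, so the intersection has exactly $2^{2^{n-1}}$ strings. ∎

## C Simultaneous pumping

Fix $M\in\mathbf{DS}$ and put $\mu=|M|$. For a non-empty $A\subseteq M$, call a sequence over $A$ **full** if every element of $A$ occurs in it.

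**Lemma 1.** *Let $N$ be the submonoid generated by $A$. There is an idempotent $e\in N$ such that $eNe$ is a group and the product of any $\mu$ full sequences lies in $NeN$.*

*Proof.* Let $f$ be an idempotent that is the product of a full sequence. By Proposition 1(1), $f\in MxM$ for all $x\in N$. By Proposition 1(2), a power of $fxf$ equals $f$. Thus $fNf$ is a group and $f\in NxN$ for all $x\in N$. Let $e$ be one such idempotent, for example the idempotent power of the product of all elements of $A$.

Let $u_1,\dots,u_\mu$ be products of full sequences. Two of the $\mu+1$ elements $1,u_1,u_1u_2,\dots,u_1\cdots u_\mu$ coincide. So some prefix product $p$ satisfies $p=py$, where $y$ is the product of a full sequence. For the idempotent power $f$ of $y$ we get $p=pf$ and $f\in NeN$. Hence $u_1\cdots u_\mu\in NeN$. ∎

*Proof of Theorem 2.* Put $D=D(G_M^n)$ and $B=(n\mu+1)(D+2)$. An **edit** of a string $x$ is a string $x'$ obtained by doubling the symbols at a non-empty set of positions. Let $c_i(x)=\{\varphi_i(a):a\text{ occurs in }x\}$. We prove the following by induction on $h$:

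> Every string $x$ of length $B^h$ has an edit $x'$ such that, for each $i$, either $\varphi_i(x')=\varphi_i(x)$ or $|c_i(x)|>h$.

For $h=\mu$ the second alternative is impossible, and the theorem follows by editing a prefix of $w$. For $h=0$, double the only symbol.

For the inductive step, let $y=x_1\cdots x_B$ with $|x_j|=B^h$, and let $x'_j$ be the edits given by the hypothesis. We only need to preserve $\varphi_i(y)$ when $|c_i(y)|\le h+1$. Call such an $i$ **relevant**, and let $J_i=\{j:\varphi_i(x_j')\ne\varphi_i(x_j)\}$. For $j\in J_i$ we have $|c_i(x_j)|>h$, and therefore $c_i(x_j)=c_i(y)$.

*Separating the edits.* Cross out the first $\mu$ and the last $\mu$ elements of $J_i$ for each relevant $i$. Then repeatedly select the smallest index $j\in[B]$ that is not crossed out. Cross out $j$ and, in each $J_i$ containing it, the next $\mu$ elements. The first step crosses out at most $2n\mu$ indices, and each selection at most $n\mu+1$. So we can select a set $J$ of $D$ indices.

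*Expressing their effects in a group.* Fix a relevant $i$ with $J\cap J_i=\{j_1<\dots<j_r\}$ non-empty, and write

$$y=z_0x_{j_1}z_1\cdots x_{j_r}z_r.$$

Each $z_m$ contains at least $\mu$ blocks $x_j$ with $j\in J_i$. Lemma 1, applied to $A=c_i(y)$, gives $\varphi_i(z_m)=\alpha_me\beta_m$ with $\alpha_m,\beta_m\in N$. In the group $eNe$, define

$$g_m=e\beta_{m-1}\varphi_i(x_{j_m})\alpha_me,\qquad g'_m=e\beta_{m-1}\varphi_i(x'_{j_m})\alpha_me,\qquad p_m=g_1\cdots g_m,$$

with $p_0=e$. Then $\varphi_i(y)=\alpha_0p_r\beta_r$. Put $\gamma_{j_m}(i)=p_{m-1}g'_mp_m^{-1}$. For all other pairs $(j,i)\in J\times[n]$, let $\gamma_j(i)$ be the group identity.

For $S\subseteq J$, let $y^S$ be obtained by replacing $x_j$ with $x'_j$ for all $j\in S$. Replacements outside $J_i$ do not change any $\varphi_i(z_m)$. Since $p_{m-1}g_mp_m^{-1}=e$, telescoping gives

$$\varphi_i(y^S)=\alpha_0\Big(\prod_{j\in S}\gamma_j(i)\Big)p_r\beta_r,$$

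where the product is taken in increasing order.

*Cancelling.* Each group $eNe$ embeds in $G_M$, so $(\gamma_j)_{j\in J}$ is a sequence of $D$ elements of $G_M^n$. Choose a non-empty $S$ whose ordered product is the identity. Then $y^S$ is an edit of $y$ that preserves $\varphi_i$ for every relevant $i$. ∎

*Proof of Corollary 1.* Let $w$ lie in the intersection of a subcollection, with $|w|\ge(nd+1)\ell_M(n)$. For each language, fix a factorization of $w$ that witnesses membership. The symbols $a_j$ occupy at most $nd$ positions in total, so some factor of length $\ell_M(n)$ avoids them all. For each language, this factor lies inside the part matched by a single $K_j$. Theorem 2, applied to the morphisms recognizing these $K_j$, gives a longer string in the intersection. Hence a finite intersection has no string of length $(nd+1)\ell_M(n)$ or more. ∎

## D Davenport constants of direct powers

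Fix a non-abelian finite simple group $T$. Hidden constants depend on $T$. We work in powers of $T$ with at most $2n$ coordinates, and write $z(i)$ for coordinate $i$ of $z$.

### D.1 Packets

A **packet** is a non-empty subset $Z$ of a power of $T$. A subproduct of a sequence of packets takes one element from each packet of a non-empty subsequence and multiplies them in order.

A coordinate is **active** in $Z$ if its values generate $T$, and **trivial** if they all equal $1$. The packet is **clean** if every coordinate is active or trivial.

Let $c$ be active. If some $\alpha\in\operatorname{Aut}(T)$ satisfies $z(i)=\alpha(z(c))$ for all $z\in Z$, then $i$ is **linked** to $c$, and its **relation** to $c$ is $\alpha$. Otherwise its relation to $c$ is $\bot$. Being linked is an equivalence relation on the active coordinates. The **width** of $Z$ is the size of its largest class, or $0$ if there is none. The projection of $\langle Z\rangle$ to a non-empty set of mutually linked coordinates is a **diagonal**, i.e., a subgroup that projects bijectively onto each coordinate.

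**Lemma 2.** *There is $q=n^{O(1)}$ with the following property. Suppose that, in each of $q$ packets, $c$ is active and linked to no coordinate in a set $X$. Then there are subproducts $(x_t)_{t\in T}$ that agree on $X$ and satisfy $x_t(c)=t$.*

*Proof.* Project to $X\cup\{c\}$, and let $T_c$ be the subgroup of elements equal to $1$ on $X$.

*Short words.* Let $Z$ be one of the packets and let $j\in X$. The $c$-values of the elements of $\langle Z\rangle$ that equal $1$ at $j$ form a normal subgroup of $T$. If it were trivial, coordinate $c$ would be a homomorphic image of coordinate $j$. Comparing orders, the two would be linked. So this subgroup is $T$. Every $t\in T$ is therefore the $c$-value of a word over $Z$ of length at most $|T|^2$ that equals $1$ at $j$.

If one word equals $1$ on $X_1$ and another equals $1$ on $X_2$, their commutator equals $1$ on $X_1\cup X_2$. Every element of $T$ is a product of at most $|T|$ commutators. Splitting $X$ in halves recursively, we find that every element of $T_c$ is a word over $Z\cup Z^{-1}$ of length at most

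$$\lambda=|T|^2(4|T|)^{\lceil\log_2 2n\rceil}.$$

*Growth.* Let $R_j$ be the set of subproducts of the first $j$ packets, and suppose that $R=R_j$ contains no coset of $T_c$. Each $r\in R$ has some $g\in T_c$ with $rg\notin R$, so some $g\in T_c$ satisfies $|Rg\setminus R|\ge|R|/|T|$.

The function $g\mapsto|Rg\setminus R|$ is subadditive under products and invariant under inversion. Hence some $z$ in packet $j+1$ satisfies $|Rz\setminus R|\ge|R|/(\lambda|T|)$. Since $R_{j+1}\supseteq R\cup Rz$, the size grows by a factor of at least $1+1/(\lambda|T|)$. It cannot exceed $|T|^{2n}$. So $R_q$ contains a coset of $T_c$ for $q=2n\lambda|T|^2+1$. ∎

### D.2 Obtaining clean packets

Let $P$ be the maximum of $D(H_1\times\dots\times H_n)$ over proper subgroups $H_i$ of $T$.

**Lemma 3.** *Every sequence of at least $(P(nq+1))^{1+\log_2n}$ elements of $T^n$ has a set of subproducts that is a clean packet.*

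*Proof.* Let $C(m)$ be the least length that suffices in $T^m$. Then $C(0)=1$ and $C$ is non-decreasing. For $1\le m\le n$, put $C'=C(\lfloor m/2\rfloor)$. It suffices to show that $C(m)\le P(nq+1)C'$.

Split the sequence into $(nq+1)C'$ windows of $P$ consecutive elements, and view each window as a packet. While some coordinate is active in at least one but fewer than $qC'$ surviving windows, delete those windows. Each coordinate triggers this at most once, so at least $C'$ windows survive. Let $V$ be the set of coordinates active in some surviving window, and let $X=[m]\setminus V$.

*Case $|V|\le m/2$.* In each surviving window, every coordinate of $X$ generates a proper subgroup. So the window has a subproduct equal to $1$ on $X$. Apply the definition of $C'$ to these elements, on the coordinates $V$.

*Case $|V|>m/2$.* Fix $c\in V$. Apply Lemma 2 to $C'$ successive groups of $q$ surviving windows in which $c$ is active. This gives $C'$ families of subproducts, each constant on $X$ and taking all values at $c$. Since $|X|\le\lfloor m/2\rfloor$, the sequence of their values on $X$ has a clean packet of subproducts. Lift these subproducts in all possible ways, using the members of the families. In the resulting packet $Z_c$, coordinate $c$ is active and every coordinate of $X$ is active or trivial. Therefore $\bigcup_{c\in V}Z_c$ is clean. ∎

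### D.3 Reducing the width

Put $\theta_0=(n+1)^2q$.

**Lemma 4.** *Consider $\theta_0$ clean packets and a set $Y$ of at most $n$ coordinates, no two of which are linked in any of the packets.*

1. *Some subproduct equals $1$ on $Y$.*
2. *Suppose that, in every packet, $c$ is active and linked to no coordinate of $X\cup(Y\setminus\{c\})$. Then there are subproducts $(x_t)_{t\in T}$ that agree on $X$, equal $1$ on $Y\setminus\{c\}$, and satisfy $x_t(c)=t$.*

*Proof.* We prove (2). While some $y\in Y\setminus\{c\}$ is active in at least one but fewer than $(n+1)q$ surviving packets, delete those packets. At least $(n+1)q$ packets survive. Let $Y'$ consist of $c$ and the coordinates of $Y$ that are still active somewhere. The rest of $Y$ is trivial in all surviving packets, because they are clean.

Scan the packets from left to right. End the current interval as soon as some unserved $y\in Y'$ has been active in $q$ of its packets, and assign the interval to one such $y$. An interval uses at most $q$ of the active packets of any unserved coordinate. Since $|Y'|\le n+1$, every coordinate of $Y'$ receives an interval.

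In the interval of $y$, Lemma 2 gives a family that takes all values at $y$ and is constant on $Y'\setminus\{y\}$. For $y=c$, take it to be constant on $X$ too. Multiply one member of each family, in order. The value at $y\in Y'$ depends only on the member chosen for $y$, and does so bijectively. Fix the choices for $y\neq c$ so that these values are $1$, and vary the choice for $c$.

For (1), omit $c$ from this argument. If $Y'$ is empty, take any element of a surviving packet. ∎

**Guards.** Now consider a sequence of clean packets in $T^n$ of width at most $k$, where $k\ge1$ is real. Let $W_1,\dots,W_r\subseteq[n]$ be disjoint sets of size greater than $4k/5$, with diagonals $\Delta_m\le T^{W_m}$. For each $m$, add a coordinate $y_m$, called a **guard**. In a packet whose generated group has projection exactly $\Delta_m$ on $W_m$, the guard copies a fixed coordinate of $W_m$. In all other packets it equals $1$.

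The extended packets are clean. No two guards are linked in any packet, since that would give a class with more than $8k/5$ original coordinates. Let $Z^*\subseteq T^n$ consist of the projections of the subproducts that equal $1$ on all guards.

**Lemma 5.** *There is $B_0=n^{O(1)}$ such that, after deleting at most $B_0$ packets, the set $Z^*$ formed from the survivors, if non-empty, has these properties.*

1. *It is clean.*
2. *Let $W$ be a class of $Z^*$ with $|W|>4k/5$ and diagonal $\Delta$. Then some surviving packet generates a group with projection $\Delta$ on $W$, and in that packet $W$ is linked to no guard.*

*Proof.* A **pattern** for $i\in[n]$ is a list of properties of packets, of one of three kinds:

- *Free* (one property): $i$ is active and linked to no guard.
- *Twisted* (two properties): a guard $y$ is active and $i$ has relation $\rho_1$ to it; then $y$ is active and $i$ has relation $\rho_2$ to it. Here $\rho_1\ne\rho_2$, and one of them may be $\bot$.
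- *Crossing* (four properties): $i$ is linked to $y$ by $\alpha$; then to $y'$ by $\alpha'$; then to $y$ by $\alpha$; then to $y'$ by $\alpha'$. Here $y\neq y'$ are guards.

A pattern **occurs** if some subsequence of packets has these properties in order. Put $\theta=n|\operatorname{Aut}(T)|\theta_0$. A pattern is **robust** if it occurs with each property repeated $\theta$ times before the next begins. We call these groups of $\theta$ packets its **zones**.

*Making every occurring pattern robust.* Given a pattern, take the first $\theta$ packets with its first property, then the first $\theta$ later packets with its second property, and so on. If the pattern is not robust, some stage runs out of packets. Delete all packets taken, including those of that stage. In any remaining occurrence, the $u$-th packet would come after those taken at stage $u$, by induction on $u$. This is impossible at the stage that ran out. So at most $4\theta$ deletions remove the pattern permanently. There are $O(n^3)$ patterns, and after $B_0=O(n^3\theta)$ deletions every occurring pattern is robust.

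*A coordinate with no occurring pattern is trivial in $Z^*$.* Let $i$ be such a coordinate. Whenever $i$ is active, it is linked to exactly one guard. Its relation to a guard $y$ is the same in all packets where $y$ is active. So the packets where $i$ is active are partitioned into blocks, each consisting of all packets where some guard $y$ is active, and on this block $z(i)=\alpha_y(z(y))$.

No crossing pattern occurs, so this partition is non-crossing. A non-crossing partition has a block of consecutive elements. In a subproduct that equals $1$ on the guards, this block contributes $\alpha_y(1)=1$ to coordinate $i$. Remove the block and repeat. The value at $i$ is therefore $1$.

*A coordinate with an occurring pattern is active in $Z^*$.* We use Lemma 4(2), with $Y$ the set of guards.

For a free pattern, take $c=i$. This gives elements of $Z^*$ with every value at $i$.

In a zone of a twisted or crossing pattern, take $c$ to be the guard of that zone. We obtain **moves** with any prescribed value $t$ on that guard and value $1$ on the other guards. Their value at $i$ is $\alpha(t)$ if the relation is $\alpha$. If the relation is $\bot$, we put $i$ in $X$, and the value at $i$ does not depend on $t$.

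For a twisted pattern, multiply moves with values $t$ and $t^{-1}$ from its two zones. The product lies in $Z^*$. If one relation is $\bot$, its value at $i$ ranges over $T$. Otherwise its values are $v\psi(v)^{-1}$ for $v\in T$, where $\psi$ is a non-identity automorphism. These values are not constant, and they generate a normal subgroup because

$$g\,v\psi(v)^{-1}g^{-1}=\big(gv\,\psi(gv)^{-1}\big)\big(g\psi(g)^{-1}\big)^{-1}.$$

So they generate $T$.

For a crossing pattern, multiply moves with values $t,u,t^{-1},u^{-1}$. The product lies in $Z^*$, and its value at $i$ is the commutator of $\alpha(t)$ and $\alpha'(u)$. These commutators generate $T$. This proves (1).

*A member of a large class has only the free pattern.* Let $W$ be as in (2), and suppose that a twisted or crossing pattern occurs for some $i\in W$. In a packet of a zone with guard $y_m$, call $j\in[n]$ **irregular** if it is linked to $y_m$ but lies outside $W_m$. There are at most $k-|W_m|<k/5$ irregular coordinates.

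Form $\theta$ disjoint tuples, each with one packet from every zone. Each tuple has fewer than $4k/5$ irregular coordinates in total, so some $j\in W$ is irregular in none of its packets. One $j$ works for at least $\theta/n\ge\theta_0$ tuples. Construct the moves using only these tuples. In a zone with guard $y_m$, there are now two possibilities. If $j\in W_m$, then $j$ follows the guard through an automorphism fixed by $\Delta_m$. If $j\notin W_m$, then $j$ is never linked to the guard, and we put it in $X$, so that the moves are constant at $j$.

For a twisted pattern, the value of the product at $j$ is independent of $t$ in both cases, while its value at $i$ is not. For a crossing pattern with guards $y_m$ and $y_{m'}$, the coordinate $j$ lies outside $W_m$ or outside $W_{m'}$. So its value is independent of one of $t$ and $u$. Fix the other parameter to be different from $1$. Since $T$ has trivial center, the value at $i$ still varies. Both conclusions contradict the fact that $i$ and $j$ are linked in $Z^*$.

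*Finding the packet.* Fix $i\in W$. It is active in $Z^*$, so its free pattern occurs and is robust. Let $j\in W$, and let $\rho$ be a relation different from that of $j$ to $i$ in $Z^*$. Suppose that $j$ has relation $\rho$ to $i$ in $\theta_0$ packets of the zone. Lemma 4(2) then gives elements of $Z^*$ with each value $t$ at $i$, whose value at $j$ is $\rho(t)$, or is constant if $\rho=\bot$. This is a contradiction.

There are at most $n|\operatorname{Aut}(T)|$ pairs $(j,\rho)$, and each excludes fewer than $\theta_0$ of the $\theta$ packets of the zone. Any remaining packet satisfies (2). ∎

**Lemma 6.** *Let $B_1=(n+1)B_0+\theta_0$ and $k\ge1$. Any $B_1$ clean packets in $T^n$ of width at most $k$ have a set of subproducts that is a clean packet of width at most $4k/5$.*

*Proof.* Start with no guards and apply Lemma 5. If $Z^*$ has a class $W$ with $|W|>4k/5$, add $W$ and its diagonal to the list, create its guard, and apply Lemma 5 again. Deleting packets and adding guards only shrinks $Z^*$.

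We must check that each new $W$ is disjoint from every earlier $W_m$. Since $Z^*$ has only shrunk, it projects into $\Delta_m$ on $W_m$. If $W$ meets $W_m$, then a coordinate of $W_m$ is active. Hence $W_m\subseteq W$, and the diagonal of $W$ projects onto $\Delta_m$. In the packet given by Lemma 5(2), the guard $y_m$ is then linked to $W$, a contradiction.

So there are at most $n$ additions and $n+1$ applications of Lemma 5. At least $\theta_0$ packets always survive, and $Z^*$ stays non-empty by Lemma 4(1). The final $Z^*$ is the required packet. ∎

### D.4 Proof of Theorem 3

If $G$ is solvable with composition length $c$, then Eq. (1) and Olson's formula give $D(G^n)\le|G|n^c$.

For general $G$, use induction on $|G|$. By Eq. (1), we may assume that $G=T$ is non-abelian and simple. Again by Eq. (1), $P\le\prod_HD(H^n)$, where $H$ ranges over the proper subgroups of $T$. So $P$ is quasi-polynomial by induction.

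Let $r=\lfloor\log_{5/4}n\rfloor+1$. Apply Lemma 3 to $B_1^r$ consecutive blocks of the sequence. This gives $B_1^r$ clean packets, each of width at most $n$. Merge consecutive groups of $B_1$ packets by Lemma 6, for $r$ rounds. We obtain a clean packet of subproducts of the original sequence with width at most $n(4/5)^r<1$. It has no active coordinate, so it equals $\{1\}$. Therefore

$$D(T^n)\le\Big\lceil\big(P(nq+1)\big)^{1+\log_2n}\Big\rceil\,B_1^{\,r},$$

which is quasi-polynomial. ∎

## E Davenport constants are necessary

*Proof of Theorem 4.* If (2) holds, Eq. (1) gives a polynomial bound on $D(G^n)$ for every finite group $G$. Statement (1) then follows as in App. B.

Assume (1), and fix a finite group $G$. We use the variety of all languages recognized in $\mathbf{DS}$.

*A checksum language.* Consider an alphabet with **markers** $(g,\beta)\in G\times\{0,1\}$ and **bits** $0,1$. For three symbols $x,y,z$ with $x=(g,\beta)$, put $f(xyz)=1$ if $y$ is the bit $\beta$ and $z$ is a marker, and $f(xyz)=g$ otherwise. If $x$ is a bit, put $f(xyz)=1$. Let $F(u)$ be the product of $f$ over the factors of $u$ of length three, from left to right, and let $K=\{u:F(u)=1\}$.

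Identify two strings of length at least two if they have the same first two symbols, the same last two symbols and the same value of $F$. This is a congruence, and its finite quotient $M$ recognizes $K$. For an idempotent $e\ne1$, all elements of $eMe$ have the same first two and last two symbols. Their $F$-values multiply by the rule $(g,g')\mapsto gcg'$ for a fixed $c\in G$. Thus $eMe$ embeds in $G$ and is a group. Only the empty string maps to $1$, so Proposition 1(2) shows that $M\in\mathbf{DS}$.

*The collection.* Let $\ell=2^h$ with $h\ge1$, and suppose that $g_0,\dots,g_{\ell-1}\in G^n$ has no subproduct equal to $1$. Use the alphabet $\{0,\dots,\ell\}$, and let $w$ list its symbols in increasing order.

Let $L_0=0\,\{1,\dots,\ell-1\}^*\,\ell$. It is an inverse image of $ac^*b$, whose syntactic monoid $\{1,a,b,c,ab,0\}$ satisfies Proposition 1(1). For $0\le j,b<h$ and $i\in[n]$, define a morphism $\psi_{j,b,i}$ as follows:

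- a multiple $p<\ell$ of $2^{j+1}$ maps to the marker $(g_p(i),\ \text{bit $b$ of }p+2^j)$;
- the symbol $\ell$ maps to two copies of the marker $(1,0)$;
- an odd multiple of $2^j$ maps to its bit $b$;
- all other symbols are erased.

Let $L_{j,b,i}=\psi_{j,b,i}^{-1}(K)$. This language contains $w$ preceded by any number of copies of the symbol $2^j$, so it is infinite. Together with $L_0$, we have $nh^2+1$ infinite languages whose DFAs have size bounded in terms of $G$.

*Their intersection is $\{w\}$.* Let $v$ lie in all of them. We show by downward induction on $j$ that $v$ and $w$ have the same subsequence of multiples of $2^j$. For $j=h$, this follows from $v\in L_0$.

Assume it for $j+1$ and fix $b$. Call a multiple $p<\ell$ of $2^{j+1}$ **correct** if exactly one odd multiple of $2^j$ occurs in $v$ between $p$ and $p+2^{j+1}$, and it has the same bit $b$ as $p+2^j$. Then $F(\psi_{j,b,i}(v))$ is the ordered product of $g_p(i)$ over the incorrect $p$. This product is $1$ for every $i$, so there is no incorrect $p$. As this holds for every $b$, the symbol in each gap is $p+2^j$, which completes the induction.

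*Counting.* Replace each symbol by two interchangeable copies. The intersection now has $2^{\ell+1}$ strings, over $2\ell+2$ symbols. Proposition 2 and statement (1) give $2^{\ell+1}<(2\ell+2)^{(nh^2+1)^c}$ for some $c$ depending only on $G$. Hence

$$2^h\le(h+2)(nh^2+1)^c,$$

which implies $\ell=2^h=O(n^{2c})$. If $D(G^n)\geq 3$, we may take $\ell$ to be the largest power of two below $D(G^n)$. Therefore $D(G^n)=O(n^{2c})$. ∎
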